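# Multi-Environment POMDPs without Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-environment POMDP (MEPOMDP), an agent maximises her worst expected payoff over $n$ possible environments. Brice, Cano, Chatterjee, Henzinger and Muroya showed that the finite-horizon problem is $\mathsf{PSPACE}$-complete, as it is for POMDPs. Their value presupposes commitment: an agent who plans again from her current multi-belief may abandon every optimal policy. We study the *credible value*, the best guarantee of a plan that the agent will be willing to continue. Our main results are as follows: (1) its threshold problem is $\mathsf{PSPACE}$-complete for up to three environments, and $\mathsf{EXPTIME}$-complete for four or more; (2) with four environments and fully observable states, it is $\mathsf{EXPTIME}$-hard to tell whether the lack of commitment costs nothing or almost the whole value. The threshold has a geometric cause. With three environments, credible payoffs form polygons with at most exponentially many vertices. With four, they form polytopes that can have doubly exponentially many, and that can encode compositions of functions.

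## 1 Introduction

A *partially observable Markov decision process* (POMDP) models an agent who acts in a stochastic system without seeing its state. POMDPs satisfy Bellman's principle: what remains of an optimal policy is optimal from the current belief. It therefore makes no difference whether the agent plans once or at every step.

*Multi-environment POMDPs* (MEPOMDPs) [2] add uncertainty about the model. An adversary secretly selects one of $n$ environments, and a policy is judged by its worst expected payoff. Brice et al. [1] solve the finite-horizon problem in polynomial space. They replace the belief by a *multi-belief*, which has one belief for each environment that is still possible.

Bellman's principle fails for multi-beliefs. An optimal policy may neglect an environment after one observation because that environment is well served after another. Once the first observation has occurred, this compensation no longer counts, and the agent prefers a different plan. We therefore ask: *what can an agent guarantee if she reconsiders her plan at every multi-belief and knows that she will, and how hard is this to compute?*

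**Contributions.** We formalise the question through Strotz's consistent planning [5], call the resulting guarantee the *credible value*, and determine its complexity for every number of environments.

*Up to three environments.* The threshold problem is $\mathsf{PSPACE}$-complete. The argument of [1] does not apply, since a credible policy may have to mix exponentially many deterministic policies.

*Four or more environments.* The problem is $\mathsf{EXPTIME}$-complete. Hardness holds with a unary horizon, two actions, fully observable states, and a payoff of $0$ or $1$ received at the end.

*The value of commitment.* In the same setting, fix $\varepsilon\in(0,1/2)$ and suppose that the value with commitment is $1-\varepsilon$. It is $\mathsf{EXPTIME}$-hard to decide whether the credible value is also $1-\varepsilon$ or is at most $\varepsilon$.

**Related works.**

*Multi-environment POMDPs.* Finite-horizon POMDPs are $\mathsf{PSPACE}$-complete [4], and [1] extends this to MEPOMDPs. Bovy et al. [3] classify subclasses and restricted policies, with completeness results for $\mathsf{NP}$, $\exists\mathbb R$ and $\mathsf{PSPACE}$. All these works assume commitment.

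*Dynamic choice under ambiguity.* The time inconsistency of max-min preferences is classical, and is usually avoided by assuming rectangularity [7]. Our solution concept is that of Strotz [5], developed for ambiguity by Siniscalchi [6], with randomised actions allowed. Auster et al. [8] study a stopping problem for a max-min agent without commitment. Fargier et al. [9] study the complexity of committed choice in decision trees with multiple priors. We know of no earlier complexity result for consistent planning in MEPOMDPs.

*Constraints at every history.* Zhang, Cheng and Conitzer [10] solve in polynomial time MDPs in which a second party's onward utility must stay non-negative. Their truncated Pareto curves resemble our polygons for three environments. Their model is fully observable, and its thresholds are given, whereas ours are optima of later problems.

*Techniques.* Balaji et al. [11] prove $\mathsf{EXPTIME}$-hardness of MDPs with a *binary* horizon, by iterating piecewise-affine programs in many variables and comparing two outputs. We follow that outline, but our horizon is unary and four environments leave room for only one program variable. We also use Hartman's idea for composing differences of convex functions [12], the sequence form [13], and standard facts on sums and hulls of polygons (see, e.g., [14]).

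## 2 Background and problem statement

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, $\mathsf{Conv}$ for convex hull, and $P+Q$ for the Minkowski sum of two sets.

### 2.1 Multi-environment POMDPs

**Definition 1 (MEPOMDP [1]).** A POMDP has finite sets $S,A,\mathcal O$ of states, actions and observations, a transition function $\delta$ from $S\times A$ to distributions over $S$, an observation function $S\to\mathcal O$, and a reward function $S\to\mathbb Z$. An MEPOMDP is a POMDP with initial states $s_1,\dots,s_n$, which have the same observation. For a horizon $k$, the payoff of a trajectory is the total reward of its $k+1$ states.

An MEPOMDP is *fully observable* if its states are pairs $(s,i)$, where the *visible state* $s$ is observed and the environment $i$ never changes. These are the multi-environment MDPs.

### 2.2 Multi-beliefs and multi-expected payoffs

For a sequence $h=o_0a_0o_1\cdots o_t$ with $t\le k$, let $\Pr_i(h)$ be the probability that its actions produce its observations from $s_i$. Let $I(h)=\{i:\Pr_i(h)>0\}$. We call $h$ a *history* if $I(h)\neq\emptyset$. Histories form a tree with root $h_0$, in which the children of $h$ have the form $hao$.

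The *multi-belief* at $h$ consists of the conditional distributions of the current state in the environments $i\in I(h)$. Let $r_i(h)$ be the expected reward of the current state under the $i$th of them. Let $D_{hao}$ be the diagonal matrix with entries $\Pr_i(hao)/\Pr_i(h)$. In both cases, entries with $i\notin I(h)$ are $0$.

A *policy* $\sigma$ maps histories to distributions over actions. Its *multi-expected payoff* from $h$ is

$$\mathsf{mep}_h(\sigma)=r(h)+\sum_a\sigma(h)(a)\sum_o D_{hao}\,\mathsf{mep}_{hao}(\sigma),$$

where the sums range over the children of $h$, if any. Its *guarantee* at $h$ is $\min_{i\in I(h)}\mathsf{mep}_h(\sigma)_i$. The *value* $v$ studied in [1] is the largest guarantee at $h_0$.

### 2.3 Problem statement

**Definition 2 (Credible policy).** The following notions are defined from the leaves upwards. A policy is *feasible at $h$* if it is credible at every child of $h$. It is *credible at $h$* if it is feasible at $h$ and has the largest guarantee at $h$ among such policies. This guarantee is denoted by $w(h)$. The *credible value* is $w=w(h_0)$.

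Thus the agent always selects a best plan among those that she will later be willing to continue. When she is indifferent, she keeps her current plan. We have $w\le v$, with equality exactly when some optimal policy is credible at $h_0$.

**Problem 1 (Credible threshold problem).** Given an MEPOMDP, a horizon $k$ and $\lambda\in\mathbb Q$, is $w\ge\lambda$?

**Problem encoding.** As in [1], the horizon is unary and all other numbers are rationals written in binary.

**The effect of commitment.** If all initial states coincide, Definition 2 is ordinary backward induction, and $w=v$. Two environments already change both the value and the form of the policies.

*Example 1.* A fair coin is tossed in view of the agent. On heads, she wins in environment 1 and loses in environment 2. On tails, she chooses between $a$, which wins exactly in environment 2, and $b$, which wins with probability $1/10$ in both. Committing to $a$ gives $v=1/2$. After tails, however, the only optimal action is $b$. Hence $w=1/20$.

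*Example 2.* There is a single observation, and the agent plays $m$ rounds. Each round starts in a state of reward $0$ and returns to it after two steps. Starting with $a$ earns $1$ in environment 1 only, and starting with $b$ earns $1$ in environment 2 only. By backward induction, a credible policy tosses a fresh fair coin in every round. It is therefore not a mixture of fewer than $2^m$ deterministic policies. With commitment, $n$ deterministic policies always suffice [1, Lemma 1].

## 3 Credible payoffs, weighted programs, and polytope circuits

### 3.1 Credible payoffs

Let $Z(h)$ and $Y(h)$ be the sets of vectors $\mathsf{mep}_h(\sigma)$ for $\sigma$ feasible at $h$ and credible at $h$, respectively. At a leaf, both equal $\{r(h)\}$. Elsewhere,

$$Z(h)=\mathsf{Conv}\bigcup_{a}\Big(r(h)+\sum_o D_{hao}Y(hao)\Big),\tag{1}$$

$$w(h)=\max_{x\in Z(h)}\min_{i\in I(h)}x_i,\qquad Y(h)=\{x\in Z(h): x_i\ge w(h)\text{ for all }i\in I(h)\}.\tag{2}$$

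Indeed, credibility and payoff at a child depend only on the policy in that child's subtree, so continuations can be chosen independently. By induction, the set associated with each action is convex, so randomising over actions yields exactly the hull in (1). It follows that all these sets are non-empty polytopes, and that credible policies exist.

### 3.2 Weighted programs

Our lower bound passes through two intermediate models. The first describes functions of one real variable.

**Definition 3 (Weighted program).** A *weighted program* is a list of functions $f_1,\dots,f_m:\mathbb R\to\mathbb R$ with positive rational weights $\omega_1,\dots,\omega_m$. Each line has one of the following forms, where $p,q<j$ and $\alpha,\beta\in\mathbb Q$.

| Line | Condition on the weight |
|---|---|
| $f_j(x)=\alpha x+\beta$ | $\omega_j\ge2\lvert\alpha\rvert$ |
| $f_j(x)=\lvert x\rvert$ | $\omega_j\ge2$ |
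| $f_j=f_p+f_q$ | $\omega_j\ge\omega_p+\omega_q$ |
| $f_j=f_p\circ f_q$ | $\omega_j\ge\omega_p\omega_q$ |

The weights are part of the input, in binary. This keeps slopes singly exponential, as they must be if they are to become payoffs. In particular, a short program cannot iterate an expanding map such as $x\mapsto 2x$ exponentially many times.

### 3.3 Polytope circuits

**Definition 4 (Polytope circuit).** A *polytope circuit* is a list of non-empty polytopes in $\mathbb R^3$, called *gates*. Each gate is a rational point, or is obtained from earlier gates $P,Q$ as one of:

- the sum $P+Q$;
- the multiple $\alpha P$, for a rational $\alpha>0$;
- the hull $\mathsf{Conv}(P\cup Q)$;
- the *cut* $P\cap\{x_i\ge0\}$, for $i\in\{1,2\}$.

The *support function* of a gate is
$$H_P(\mu)=\max_{x\in P}(\mu_1x_1+\mu_2x_2+x_3),\qquad\mu\in\mathbb R^2.$$
Sums, multiples and hulls of gates give sums, multiples and maxima of support functions. For cuts, linear programming duality gives

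$$H_{P\cap\{x_i\ge0\}}(\mu)=\inf_{t\ge0}H_P(\mu+te_i),\tag{3}$$

where the right-hand side is $-\infty$ exactly when the intersection is empty.

## 4 Complexity

### 4.1 Upper bounds

Every maximisation in (2) fixes at least one coordinate. With three environments, the remaining choices are therefore planar, and in the plane vertex counts grow additively.

**Lemma 1 (App. A).** If $n\le3$, then $Y(h)$ has dimension at most two and at most $2N(h)$ vertices, where $N(h)$ is the number of histories in the subtree rooted at $h$.

These polygons are too large to store, and we bound the length of their coordinates only exponentially. However, (1) and (2) produce them through polynomially many layers of simple operations, so each bit can be recomputed when needed. The same method applies to any number of environments when there are no ties.

**Lemma 2 (App. B).** Problem 1 can be decided in polynomial space (i) if $n\le3$, and (ii) for arbitrary $n$, on instances where every $Y(h)$ is a single point.

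In general, we solve one linear program for each history.

**Lemma 3 (App. C).** For arbitrary $n$, both $w$ and $v$ can be computed in exponential time.

### 4.2 Lower bound

We first simulate a Turing machine by a weighted program. The integer part of the variable holds the time $t$. The fractional part holds the tape, scaled by $\kappa^t$ for a small $\kappa$. The scaling keeps the weights small, and the clock tells the program at which scale to read.

**Lemma 4 (App. D).** Given a weighted program with $f_m(0)\ge0$, it is $\mathsf{EXPTIME}$-hard to decide whether $f_m(0)=0$.

Next, we represent each function as a difference of two support functions. To compose two functions, one coordinate of $\mu$ holds the input, and the minimisation in (3) moves the other to the intermediate result. The outer function then uses the two coordinates with their roles exchanged. Since (3) can only increase a coordinate, inner calls use successively larger offsets.

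**Lemma 5 (App. E).** From a weighted program, one can construct in polynomial time a polytope circuit with gates $P^+,P^-$ such that
$$f_m(x)=H_{P^+}(x,0)-H_{P^-}(x,0)\qquad\text{for }|x|\le1.$$

Finally, three environments carry the coordinates of the circuit. In the fourth, the payoff does not depend on the policy. Whenever the agent can keep the other three payoffs at or above the fourth, credibility forces her to do so, and this implements a cut.

**Lemma 6 (App. F).** Fix a rational $\varepsilon\in(0,1/2)$. From a polytope circuit with gates $P^+,P^-$, one can construct in polynomial time a horizon and a fully observable MEPOMDP with four environments, two actions and payoffs in $\{0,1\}$, such that:

1. every gate is, up to scaling and translation, one of the sets $Y(h)$;
2. $v=1-\varepsilon$;
3. $w=1-\varepsilon$ if $H_{P^+}(0,0)=H_{P^-}(0,0)$, and $w\le\varepsilon$ if $H_{P^+}(0,0)>H_{P^-}(0,0)$.

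### 4.3 Main results

Lemmas 4, 5 and 6 combine into the following statement.

**Theorem 1.** Fix a rational $\varepsilon\in(0,1/2)$. Consider fully observable MEPOMDPs with four environments, two actions, payoffs in $\{0,1\}$, and $v=1-\varepsilon$. It is $\mathsf{EXPTIME}$-hard to distinguish $w=v$ from $w\le\varepsilon$.

Repeating an initial state changes neither $v$ nor $w$. Hence Theorem 1 extends to every $n\ge4$, and the $\mathsf{PSPACE}$-hardness of POMDPs [4] extends to every $n\ge1$. Together with Lemmas 2 and 3, this completes the classification.

**Theorem 2.** The credible threshold problem is $\mathsf{PSPACE}$-complete for each $n\in\{1,2,3\}$. It is $\mathsf{EXPTIME}$-complete for each fixed $n\ge4$ and for unrestricted $n$. In the latter cases, deciding whether some optimal policy is credible is also $\mathsf{EXPTIME}$-complete.

*Remark 1 (Size of the payoff sets; App. G).* Lemma 1 has no analogue for $n=4$. There are instances of size polynomial in $\ell$ in which some $Y(h)$ has at least $2^{2^\ell-1}$ vertices. With commitment, the payoff polytope has only singly exponentially many vertices, for any $n$ [1, Lemma 2].

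*Remark 2 (An unconditional separation; App. G).* Consider acyclic, fully observable instances whose four environments differ only in the winning probabilities of a final lottery. On this class, $v$ is computable in polynomial time, whereas no polynomial-time algorithm approximates $w$ within $1/5$.

## 5 Conclusion

We have classified finite-horizon planning without commitment in MEPOMDPs by the number of environments. The problem has the complexity of POMDPs for up to three environments. From four onwards it is $\mathsf{EXPTIME}$-complete, even to approximate.

**Limitations.** The results concern worst-case complexity, and we report no experiments. The lower bound uses exact comparisons, and it uses histories at which the agent is indifferent and keeps her plan. By Lemma 2(ii), such ties are necessary unless $\mathsf{PSPACE}=\mathsf{EXPTIME}$. Other tie-breaking conventions define different problems.

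**Future work.** We leave open the exact complexity of fully observable instances with two or three environments. Another question concerns agents who abandon a plan only when they gain more than a given amount.

## A Proof of Lemma 1

We use backward induction. At a leaf, $Y(h)$ is a point. At any other history, the minimax theorem gives a distribution $\nu$ on $I(h)$ with $\nu\cdot x\le w(h)$ for all $x\in Z(h)$. By (2), every $x\in Y(h)$ then satisfies $x_i=w(h)$ on the support of $\nu$. Its coordinates outside $I(h)$ are zero. If at most one coordinate remains free, then $Y(h)$ is a point or a segment, and we are done.

Otherwise $I(h)=\{1,2,3\}$ and, say, $\nu=e_1$. Write $\Phi(P)$ for the face of a polytope $P$ on which $x_1$ is largest. Then
$$Y(h)=\Phi(Z(h))\cap\{x_2\ge w(h)\}\cap\{x_3\ge w(h)\}.$$
By (1), $\Phi(Z(h))$ is the hull, over some of the actions $a$, of the sets
$$r(h)+\sum_o\Phi\big(D_{hao}Y(hao)\big).$$
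The summand indexed by $o$ has at most $2N(hao)$ vertices and lies in a plane orthogonal to $e_1$.

For polygons in parallel planes, the number of vertices of a Minkowski sum is at most the total over its summands. The same bound holds for the hull of a union. Thus $\Phi(Z(h))$ has at most $\sum_{a,o}2N(hao)=2N(h)-2$ vertices. Each of the two half-plane cuts adds at most one. ∎

## B Proof of Lemma 2

**(i)** Pad all vectors to dimension three, and let $N=N(h_0)$, which is at most exponential in the input size. Represent a polytope by a list of points of which it is the hull. Represent rationals by pairs of integers, without reducing them. We use six operations:

1. Apply a diagonal matrix to every point.
2. Form all pairwise sums of two lists.
3. Concatenate two lists.
4. Cut by a half-space: keep the points inside it, and add the boundary point of every segment joining two listed points strictly on opposite sides.
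5. Prune: remove duplicates, then remove every point that lies in the hull of at most four others. By Carathéodory's theorem, exactly the vertices remain.
6. Select the largest of a list of numbers.

These operations evaluate (1) and (2). In particular, $w(h)$ is the maximum, over $i\in I(h)$, of the largest $i$th coordinate in
$$Z(h)\cap\{x:x_i\le x_j\text{ for all }j\in I(h)\},$$
where empty intersections are ignored. We prune after each sum and after computing each $Y(h)$. The result is an expression for $w$ of depth $\Delta=O(k(|A|+|\mathcal O|))$. Its inputs $r(h)$ and $D_{hao}$ are computable from the history in polynomial time.

*Length of the lists.* A Minkowski sum of polygons in $\mathbb R^3$ with $V$ vertices in total has $O(V^2)$ vertices. Indeed, the maximiser of a generic direction is determined by the position of that direction relative to the at most $V$ planes through the origin orthogonal to the edges. By Lemma 1, every pruned partial sum in (1) therefore has $O(N^2)$ points. Concatenations and a bounded number of cuts lead from these to $Y(h)$. Hence every list has $N^{O(1)}$ points.

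*Length of the numbers.* Each output number of an operation results from a bounded number of arithmetic steps on input numbers. An operation thus multiplies the maximum bit length by at most a constant, and the total factor is $2^{O(\Delta)}$. Consequently, every intermediate result has encoding length at most some $L=2^{\mathrm{poly}}$.

*Space.* Each operation loops over tuples of boundedly many points, and performs boundedly many integer additions, multiplications and comparisons on each tuple. For pruning, this holds because membership in the hull of four points is, by quantifier elimination, a fixed Boolean combination of polynomial inequalities. Integer addition, multiplication and comparison take logarithmic space. Each operation thus uses work space $O(\log L)$.

Evaluate the expression recursively, recomputing an input bit whenever an operation reads it. The stack has $O(\Delta)$ frames of polynomial size. One more comparison decides $w\ge\lambda$.

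**(ii)** Now $Z(h)$ is the hull of one point $z^a$ per action. Both $w(h)$ and the point $Y(h)$ are obtained from any optimal vertex of the linear program
$$\max\Big\{\theta:\ \sum_a\alpha_az_i^a\ge\theta\ \ (i\in I(h)),\quad\alpha\ge0,\quad\sum_a\alpha_a=1\Big\}.$$
It has polynomially many variables and constraints. Try every choice of tight constraints, using Cramer's rule.

Each level of the tree multiplies bit lengths by a polynomial factor, so they remain singly exponential. Integer determinants, and in particular iterated products, are computable in space polylogarithmic in the input length [15, 16]. Each level therefore needs polynomial work space, and the same recursive evaluation applies. ∎

## C Proof of Lemma 3

Suppose that $w(h')$ is known for all strict descendants $h'$ of $h$. For $h'$ in the subtree of $h$, introduce variables $\rho(h')\ge0$ and $\xi(h')\in\mathbb R^n$. If $h'$ is not a leaf, also introduce variables $\rho(h',a)\ge0$. Maximise $\theta$ subject to $\rho(h)=1$ and

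$$\sum_a\rho(h',a)=\rho(h'),\qquad\rho(h'ao)=\rho(h',a)\qquad(h'\text{ not a leaf}),$$
$$\xi(h')=\rho(h')r(h')+\sum_{a,o}D_{h'ao}\,\xi(h'ao),$$
$$\xi_i(h')\ge w(h')\rho(h')\quad(h'\ne h,\ i\in I(h')),\qquad\xi_i(h)\ge\theta\quad(i\in I(h)).$$

A policy $\sigma$ feasible at $h$ gives a solution with $\theta$ equal to its guarantee. Take $\rho(h')$ to be the product of its action probabilities from $h$ to $h'$, and set $\rho(h',a)=\rho(h')\sigma(h')(a)$ and $\xi(h')=\rho(h')\mathsf{mep}_{h'}(\sigma)$.

Conversely, given a solution, set $\sigma(h')(a)=\rho(h',a)/\rho(h')$ wherever $\rho(h')>0$. From each topmost history with $\rho=0$, follow a policy that is credible there. Backward induction gives $\xi(h')=\rho(h')\mathsf{mep}_{h'}(\sigma)$. It also gives credibility at every $h'\ne h$: when $\rho(h')>0$, the policy is feasible at $h'$ and guarantees at least $w(h')$. Hence the optimum is $w(h)$.

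If all coefficients have at most $b$ bits, Cramer's rule bounds the length of the optimum by $Kb$, where $K$ is polynomial in the dimensions of the program and so singly exponential. Over $k$ levels the factor is $K^k$, which is still singly exponential. We therefore solve exponentially many linear programs of exponential size. Omitting the constraints that involve $w(h')$ from the program at $h_0$ gives $v$. ∎

## D Proof of Lemma 4

**A machine as a sequence of numbers.** Fix a deterministic one-tape machine for an $\mathsf{EXPTIME}$-complete language. For a given input, choose a power of two $M$, with polynomially many bits, such that the run takes fewer than $M$ steps and uses only cells $2,\dots,M-1$. The input starts in cell 2.

Write configurations as words of length $M$ over $\{0,\dots,d-1\}$. A letter records the tape symbol and, under the head, the control state. The letter $0$ is a blank without the head. A fixed rule $\Gamma$ gives the next letter of a cell from the letters of its left neighbour, itself and its right neighbour.

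We may assume that the machine erases its tape before accepting, that $\Gamma$ then erases the head, and that a rejecting head stays forever. Thus the configuration at time $M$ is all zero exactly when the input is accepted.

Let $u_0=0$, let $u_1\cdots u_M$ be the initial configuration, and put
$$u_{t+M+1}=\Gamma(u_t,u_{t+1},u_{t+2}).$$
Cells $1$ and $M$ always contain $0$. By induction on the index, $u_{\tau M+1}\cdots u_{\tau M+M}$ is therefore the configuration at time $\tau$. Put $B=2d$, $T=M^2=2^\ell$, and
$$y_t=\sum_{j=0}^{M}u_{t+j}B^{-j-1}\in[0,1/2].$$
Then $y_0$ has polynomially many bits, and $y_T=0$ exactly when the input is accepted.

The first three digits of $y_t$ place it in one of $d^3$ disjoint intervals $[c,c+B^{-3}/2]$, with $c$ a multiple of $B^{-3}$. On the interval with digits $u,u',u''$, set
$$\varphi(y)=By-u,\qquad\psi(y)=\Gamma(u,u',u'')/B.$$
Interpolate linearly between the intervals and extend by constants outside them. These two continuous piecewise-affine functions depend only on the machine, and
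$$y_{t+1}=\varphi(y_t)+B^{-M}\psi(y_t).\tag{4}$$

Write $\varphi(y)=\alpha y+\beta+\sum_j\alpha_j|y-\theta_j|$ with rational coefficients, and define
$$\hat\varphi(z,s)=\alpha z+\beta s+\sum_j\alpha_j|z-\theta_js|.$$
For $s>0$ we have $\hat\varphi(sy,s)=s\varphi(y)$. Define $\hat\psi$ in the same way.

**One step.** Let $\kappa\in(0,1/2]$ be a rational to be chosen below. The map $x\mapsto\kappa x$ admits weight $1$. By repeated self-composition, so do the multiplications by $\kappa^{2^j}$ for $j\le\ell$. The same holds for multiplication by $B^{-M}$.

We now define functions of $x$, and describe their values at $x=t+z$, where $t\in\{0,\dots,T-1\}$ and $z\in[0,1/2]$. Maxima and minima are expressed through sums, multiples and absolute values. Starting from $\mathsf{rem}_\ell(x)=x$, define, for $j=\ell-1,\dots,0$,
$$\mathsf{bit}_j=\min\{1,\max\{0,2(\mathsf{rem}_{j+1}-2^j)+1\}\},\qquad\mathsf{rem}_j=\mathsf{rem}_{j+1}-2^j\,\mathsf{bit}_j.$$
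At such an $x$, the number $\mathsf{rem}_{j+1}-2^j$ is either non-negative or at most $-1/2$. So $\mathsf{bit}_j$ is the $j$th bit of $t$, and $\mathsf{rem}_0=z$. The function $\mathsf{clock}(x)=x-\mathsf{rem}_0(x)$ equals $t$.

Next, define
$$\mathsf{sc}_0=1,\qquad\mathsf{sc}_{j+1}=\max\{\kappa^{2^j}\mathsf{sc}_j,\ \mathsf{sc}_j-\mathsf{bit}_j\}.$$
Since $0<\mathsf{sc}_j\le1$, this multiplies by $\kappa^{2^j}$ when the bit is $1$ and changes nothing otherwise. Hence $\mathsf{sc}_\ell=\kappa^t$. By (4), the function
$$\mathsf{step}=\hat\varphi(\mathsf{rem}_0,\mathsf{sc}_\ell)+B^{-M}\hat\psi(\mathsf{rem}_0,\mathsf{sc}_\ell)$$
satisfies $\mathsf{step}(t+\kappa^ty_t)=\kappa^ty_{t+1}$.

These definitions take $O(\ell)$ lines. In each composition, the outer function is an absolute value, a multiplication of weight $1$, or an affine map of slope $O(2^\ell)$ that does not depend on $\kappa$. Each line thus multiplies the largest weight by $O(2^\ell)$. We can therefore assign integer weights, *independent of $\kappa$*, all bounded by an integer $E=2^{O(\ell^2)}$.

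**Many steps.** Choose $\kappa=(3E)^{-\ell-1}$, and define
$$F_0=\kappa\cdot\mathsf{step},\qquad F_{j+1}=F_j\circ(\mathsf{clock}+2^j+F_j)\quad(j<\ell).$$
Give $F_j$ the weight $2\kappa E(3E)^j$, which is at most $1$. This is valid, because the inner function admits weight $E+2\le3E$.

Put $z_t=\kappa^ty_t$. We claim that
$$F_j(t+z_t)=z_{t+2^j}\qquad\text{for }0\le t\le T-2^j.$$
For $j=0$, this is the property of $\mathsf{step}$. For the induction step, the inner function maps $t+z_t$ to $(t+2^j)+z_{t+2^j}$, where the hypothesis applies again.

The last line of the program is $f_m(x)=F_\ell(x+y_0)$, with weight $2$. The program and its weights have polynomial size. We have $f_m(0)=\kappa^Ty_T\ge0$, with equality exactly when the input is accepted. ∎

## E Proof of Lemma 5

**Convex parts.** We define convex, piecewise-affine, $(\omega_j/2)$-Lipschitz functions $f_j^+,f_j^-$ with $f_j=f_j^+-f_j^-$. For affine maps and the absolute value, take $f_j^+=f_j$ and $f_j^-=0$. For a sum, add the corresponding parts. For $f_j=f_p\circ f_q$, put $K=\omega_p/2$ and
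$$f_j^\pm=f_p^\pm\circ f_q+K(f_q^++f_q^-).\tag{5}$$

The function $f_p^\pm$ is a maximum of finitely many maps $y\mapsto\alpha y+\beta$ with $|\alpha|\le K$. Hence $f_j^\pm$ is the maximum of the corresponding functions
$$(K+\alpha)f_q^++(K-\alpha)f_q^-+\beta.$$
These are convex, with Lipschitz constant at most $K\omega_q\le\omega_j/2$, as required. In particular, $f_j$ is $\omega_j$-Lipschitz.

**Ranges.** Let $\Omega\ge1$ be an integer bounding all weights and the absolute values of all constant terms of the program. By induction, $|f_j(0)|\le(2\Omega)^j$. Set
$$R_j=(8\Omega)^{2m-j},\qquad c_j=4\Omega R_j=R_{j-1}/2.$$

For every line $j$, sign $\star\in\{+,-\}$, coordinate $i\in\{1,2\}$ and offset $c\in\{0,c_{j+1},\dots,c_m\}$, we construct a gate $P_j^\star(i,c)$ such that
$$H_{P_j^\star(i,c)}(\mu)=f_j^\star(\mu_i-c)\qquad\text{for all }\mu\in[-R_j,R_j]^2.\tag{6}$$
Note that $0\le c\le R_j$, and that earlier lines have larger boxes.

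**Basic lines and sums.** The function $\alpha(\mu_i-c)+\beta$ is the support function of the point $\alpha e_i+(\beta-\alpha c)e_3$. The absolute value is obtained from the hull of two such points. Sums are obtained from Minkowski sums.

**Compositions.** Let $f_j=f_p\circ f_q$, $K=\omega_p/2$, $i'=3-i$, and $z=e_{i'}-c_je_3$. Define
$$Q=P_p^\star(i',c_j)+K\,\mathsf{Conv}\Big(\big(2P_q^-(i,c)+z\big)\cup\big(2P_q^+(i,c)-z\big)\Big),$$
$$P_j^\star(i,c)=Q\cap\{x_{i'}\ge0\}.$$

Write $x=\mu_i-c$ and $y=\mu_{i'}-c_j$. For $\mu\in[-R_{j-1},R_{j-1}]^2$, the induction hypothesis gives
$$\begin{aligned}H_Q(\mu)&=f_p^\star(y)+K\max\{2f_q^-(x)+y,\ 2f_q^+(x)-y\}\\&=f_p^\star(y)+K|y-f_q(x)|+K\big(f_q^+(x)+f_q^-(x)\big).\end{aligned}$$
Since $f_p^\star$ is $K$-Lipschitz, the last expression is minimised over $y$ at $y=f_q(x)$. By (5), the minimum is $f_j^\star(x)$.

Now fix $\mu\in[-R_j,R_j]^2$. Then $|x|\le2R_j$, so
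$$|f_q(x)|\le|f_q(0)|+2\Omega R_j\le3\Omega R_j.$$
Consequently,
$$\mu_{i'}\le\Omega R_j\le c_j+f_q(x)\le7\Omega R_j<R_{j-1}.$$
So $t^*=c_j+f_q(x)-\mu_{i'}$ is non-negative, and the formula for $H_Q$ is valid near $\mu+t^*e_{i'}$. Thus $t^*$ is a local minimiser of the convex function $t\mapsto H_Q(\mu+te_{i'})$, and hence a global one. By (3), the cut is non-empty and satisfies (6).

The circuit has $O(m^2)$ gates, and its constants have polynomially many bits. Take $P^\pm=P_m^\pm(1,0)$. ∎

## F Proof of Lemma 6

We describe the visible states. The state $\mathsf{win}$ has reward $1$ and leads to an absorbing state $\mathsf{end}$. All other rewards are $0$. For $z\in[0,1]^4$, the *lottery* $L(z)$ leads in environment $i$ to $\mathsf{win}$ with probability $z_i$, and otherwise to $\mathsf{end}$, whatever the action.

Apart from the lotteries and the initial state, transitions are the same in all environments. The graph is acyclic except at $\mathsf{end}$. The horizon is the number of visible states, so every trajectory reaches $\mathsf{end}$.

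All four environments will be possible at the gate states and the comparison state defined below. At these states, $Z(h)$ and $Y(h)$ depend only on the current visible state, and we index them accordingly. We identify $\mathbb R^3$ with $\mathbb R^3\times\{0\}\subseteq\mathbb R^4$.

**Gate states.** Let the gates be $P_1,\dots,P_G$. Let $\Lambda_0\ge2$ be an integer bounding the absolute values of the circuit's constants, and put $\Lambda=\Lambda_0^G$. Then every gate lies in $[-\Lambda,\Lambda]^3$.

Each $P_j$ is obtained, by at most one cut, from a polytope
$$P_j'=\mathsf{Conv}\bigcup_{a\in\{+,-\}}\Big(c_a+\sum_{p<j}\alpha_{a,p}P_p\Big)\subseteq[-\Lambda,\Lambda]^3,$$
where $\|c_a\|_\infty\le\Lambda$, $\alpha_{a,p}\ge0$ and $\sum_p\alpha_{a,p}\le2\Lambda$. The two terms coincide unless $P_j$ is a hull gate.

Put $\gamma_j=(32\Lambda)^{-j}$. Let $b_j\in\mathbb Q^4$ have entry $1/2$ in coordinate 4 and in the cut coordinate, if there is one, and $3/4$ elsewhere. Create a state $\langle P_j\rangle$. From it, action $a$ leads to $\langle P_p\rangle$ with probability $\pi_{a,p}=\alpha_{a,p}\gamma_j/\gamma_p$. The total $\pi_a=\sum_p\pi_{a,p}$ is at most $1/16$. With the remaining probability, the action leads to $L(z^a)$, where
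$$z^a=\frac{b_j+\gamma_jc_a-\sum_p\pi_{a,p}b_p}{1-\pi_a}.$$
Each coordinate of the numerator lies between $1/2-1/32-1/16$ and $3/4+1/32$. Thus $z^a\in[0,1]^4$. Moreover $z^a_4=1/2$, so every policy has payoff $1/2$ in environment 4 from every gate state.

We claim that
$$Y(\langle P_j\rangle)=b_j+\gamma_jP_j.\tag{7}$$
By induction and (1), $Z(\langle P_j\rangle)=b_j+\gamma_jP_j'$. On this set, coordinate 4 equals $1/2$, and the coordinates with offset $3/4$ exceed $1/2$. The cut coordinate, if there is one, is at least $1/2$ exactly on $b_j+\gamma_jP_j$. Since $P_j$ is non-empty, the best guarantee is $1/2$, and (2) gives (7). This proves item 1, after we make every gate state reachable as described at the end of the proof.

**The comparison state.** Put $\eta=\varepsilon/3$, $\gamma=\eta\gamma_G/4$, and
$$b^+=(2\eta,2\eta,\eta,2\eta),\qquad b^-=(1-\eta,2\eta,\eta,2\eta).$$
Create a state $\mathsf{cmp}$. For $a\in\{+,-\}$, let $j$ be the index of $P^a$ and put $\pi=\gamma/\gamma_j\le\eta/4$. Action $a$ leads to $\langle P_j\rangle$ with probability $\pi$, and otherwise to
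$$L\big((b^a-\pi b_j)/(1-\pi)\big).$$
This is a valid lottery because $b^a\in[\eta,1-\eta]^4$. By (7),
$$Z(\mathsf{cmp})=\mathsf{Conv}\big((b^++\gamma P^+)\cup(b^-+\gamma P^-)\big).$$

Since $\gamma\Lambda\le\eta/4$, coordinate 3 is the smallest at every point of this set. So $Y(\mathsf{cmp})$ consists of the points that maximise coordinate 3. The maximum available through action $a$ is $\eta+\gamma H_{P^a}(0,0)$. Therefore:

- If $H_{P^+}(0,0)=H_{P^-}(0,0)$, then $Y(\mathsf{cmp})$ meets $b^-+\gamma P^-$, on which $x_1\ge1-\varepsilon$.
- If $H_{P^+}(0,0)>H_{P^-}(0,0)$, then $Y(\mathsf{cmp})\subseteq b^++\gamma P^+$, on which $x_1\le\varepsilon$.

**The initial state.** Both actions have the same effect. In environment 1, they lead to $\mathsf{cmp}$. In the other environments, they lead to $\mathsf{cmp}$ with probability $\eta$, and otherwise to $L(1,1,1,\zeta)$, where
$$\zeta=\frac{1-\varepsilon-2\eta^2}{1-\eta}\in[0,1].$$

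Every policy has payoff $2\eta$ in environment 4 from $\mathsf{cmp}$. A continuation payoff $x$ at $\mathsf{cmp}$ therefore gives the initial payoff
$$(x_1,\ 1-\eta+\eta x_2,\ 1-\eta+\eta x_3,\ 1-\varepsilon),$$
whose smallest coordinate is $\min\{x_1,1-\varepsilon\}$. Committing to a point of $b^-+\gamma P^-$ gives $v=1-\varepsilon$, which is item 2. Maximising over $x\in Y(\mathsf{cmp})$ gives item 3.

**Reachability.** The construction reaches the states of all gates on which $P^+$ or $P^-$ depends. To include every gate of the given circuit, first extend it as follows. Let $W$ be the hull of all its gates, translated down in coordinate 3 until it lies strictly below $P^+$ in that coordinate. A translation by $3\Lambda$, with $\Lambda$ computed for the given circuit, suffices. Replace $P^+$ by $\mathsf{Conv}(P^+\cup W)$. This leaves $H_{P^+}(0,0)$ unchanged, and the new gate depends on every original one. ∎

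## G Proofs of Remarks 1 and 2

**Remark 1.** In Appendix D, take $\psi=0$ and the tent map $\varphi(y)=1/2-|2y-1/2|$, which maps $[0,1/2]$ onto itself. The analysis of $F_\ell$ uses only (4) and $y_t\in[0,1/2]$, so it applies to every $y_0\in[0,1/2]$. On this interval, $F_\ell$ is thus $\kappa^T$ times the $T$th iterate of $\varphi$, and it has $2^T-1$ breakpoints, where $T=2^\ell$.

If $P$ has $V$ vertices, then $H_P(\cdot,0)$ has at most $V-1$ breakpoints. Hence one of the two gates given by Lemma 5 for $F_\ell$ has at least $2^{T-1}$ vertices. Item 1 of Lemma 6 concludes. ∎

**Remark 2.** On this class, the probabilities of reaching the lotteries are the same in all environments. They are linear in the occupation measure of the common MDP. So $v$ is the optimum of a linear program of polynomial size.

For $w$, change the initial state in Appendix F so that, in every environment, it leads to $\mathsf{cmp}$ and to $L(0,1,1,1)$ with probability $1/2$ each. The instance now belongs to the class, and a continuation payoff $x$ has initial guarantee $x_1/2$. The two cases of the reduction give $w\ge(1-\varepsilon)/2$ and $w\le\varepsilon/2$.

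For $\varepsilon=1/20$, these bounds differ by more than $2/5$. Approximation within $1/5$ is therefore $\mathsf{EXPTIME}$-hard, and $\mathsf P\ne\mathsf{EXPTIME}$ by the time hierarchy theorem. ∎
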